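# BRIC: Optimal Nonlinear Invariant Representations from Finite and Noisy Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant pairs show which changes to an input should leave its prediction alone. Ideally they are processed once, without labels, into a representation on which any downstream predictor is robust. GRIT does this when the unwanted variation forms a linear subspace. We determine when it is possible in general and what it costs.

Take any classifier class with VC dimension $d$ and dual VC dimension $d^*$. From $O\big(\frac{dd^*}{\epsilon\delta}\log\frac1{\epsilon\delta}\big)$ pairs, our method builds a representation that, in expectation, changes on at most a $\delta$ fraction of pairs and retains each invariant classifier up to error $\epsilon$. It needs no latent model or spectral gap. A lower bound matches this count in all four parameters. We also determine, up to absolute constants, the minimax excess target risk under pair contamination and distribution shift.

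Label-free pair processing is possible exactly for VC classes, but it can need exponentially more pairs than consistency regularization. For halfspaces in $\mathbb R^n$ it needs $\Theta(n^2)$ pairs, where consistency regularization needs $O(n)$.

## 1 Introduction

A predictor that relies on a spurious correlation can fail when that correlation changes. **Invariant pairs** are two inputs with the same task content under different conditions, and they give direct evidence about what to ignore. Consistency regularization uses them during fitting, by penalizing disagreement within a pair (Heinze-Deml & Meinshausen, 2021; Yang et al., 2023). GRIT uses them beforehand, by projecting out a subspace estimated from pair differences (Bai et al., 2025). Any head and any objective can then use the projected features.

Bai et al. motivate this design with a broader hypothesis: *invariant pairs can serve as a general interface between application knowledge and learning algorithms, much as labels do.* Their guarantee supports it for a linear unstable subspace that the clean differences span. They leave nonlinear stable information as the deeper open challenge.

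For labels, VC theory says when the interface works and how many examples it needs. The corresponding question for pairs has a new difficulty. A label-free method must keep every classifier that might be invariant, yet a head can combine many nearly invariant features into a highly unstable predictor. We ask: **When can finite, noisy pairs be turned into one representation that is robust for every head and sufficient for every invariant task, and how many pairs does this take?**

We answer this question with Bagged and Rounded Invariant Codes (BRIC) and matching lower bounds. There are three contributions.

1. **A nonlinear representation for every VC class.** BRIC meets any chosen invariance budget. The information it loses about a classifier is proportional to that classifier's own disagreement on pairs, plus a sampling term (Theorem 1).
2. **The exact pair complexity and minimax risk.** The product $dd^*$, the accuracy dependence, the logarithm and the noise dependence are all necessary (Theorems 2 and 3). For every individual class, the tolerable contamination is of order $1/d^*$ (Theorem 4).
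3. **The price of separating pairs from labels.** Up to logarithms, an excess-risk bound $r$ for consistency regularization becomes $\sqrt{d^*r}$ for the best label-free representation (Section 4.4).

## 2 Problem Setup: Invariance and Retained Information

Let $\mathcal H$ be a class of maps $\mathbb X\to\{0,1\}$ that contains the zero map and a nonconstant map. Write $d$ for its VC dimension. Its *dual VC dimension* $d^*$ is the largest $N$ for which some $h_1,\dots,h_N\in\mathcal H$ take all $2^N$ joint values. Always $d^*<2^{d+1}$ and $d<2^{d^*+1}$ (Assouad, 1983). We adopt the usual measurability conventions of VC theory. The letters $c,C$ denote positive absolute constants.

Let $p$ be the source distribution of $(x,y)$, with $y\in\{0,1\}$, and let $R_p$ be its zero-one risk. For a map $\phi$ on $\mathbb X$ and a distribution $\mu$ of unordered pairs, define
$$
s_\mu(\phi)=\Pr_{\{x,x'\}\sim\mu}[\phi(x)\ne\phi(x')],\qquad
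e_p(h\mid\phi)=\inf_g\Pr_{x\sim p}[g(\phi(x))\ne h(x)].
$$
We say that $\phi$ *splits* a pair if its two values differ, and *merges* it otherwise. The split rate $s_\mu$ measures remaining instability. The decoding error $e_p$ measures lost information.

**Assumption 1 (Pair noise).** The $k$ observed pairs are i.i.d. from a distribution $\tilde\mu$ within total variation $\eta$ of the clean pair distribution $\mu$.

A classifier $h\in\mathcal H$ is *invariant* if $s_\mu(h)=0$. Let $R^*_p$ be the infimum of $R_p$ over invariant classifiers.

**Assumption 2 (Shifts generated by pairs).** A target example $(x_L,y)\sim q$ arises from a source example $(x_0,y)$ through a finite random path $x_0,\dots,x_L$, which may depend on $y$. For every set $A$ of pairs, the expected number of steps in $A$ is at most $\rho\mu(A)$, where $\rho\ge1$.

A shift may therefore compose many pair moves or amplify rare ones.

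**Two stages of learning.** A *pair processor* receives the pairs and the input marginal of $p$, but no labels. It outputs a possibly random map $\phi$. A head is then fitted on $\phi(x)$. Like Bai et al., we first allow population access to the source, to isolate the role of the pairs. Proposition 2 removes this access.

## 3 BRIC: Bagging, Sampling and Rounding Nearly Invariant Features

Fix an invariance budget $\delta\in(0,1]$ and a small absolute constant $c_0$. Put
$$
a=\frac{dd^*}{k},\qquad \tau=\frac dk\log\Big(2+\frac{k}{dd^*}\Big),\qquad \psi_a(u)=\min\{u,u^2/a\}.
$$
If $d^*\tau>c_0\delta$, BRIC returns a constant map. Otherwise it takes five steps.

**Cover.** Choose a smallest set $\mathcal B\subseteq\mathcal H$ whose neighborhoods $\mathcal H_b=\{h\in\mathcal H:p(h\ne b)\le a\}$ cover $\mathcal H$.

**Bag.** Let $I$ be a uniformly random subset of the first $\lfloor k/2\rfloor$ pairs. Let $h_{b,I}\in\mathcal H_b$ split the fewest pairs in $I$. Define
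$$
f_b(x)=\mathbb E_I\,h_{b,I}(x),\qquad u_b(x,x')=\Pr_I[h_{b,I}(x)\ne h_{b,I}(x')].
$$

**Price.** Let $\hat\gamma_b$ be the average of $\psi_a(u_b)$ over the remaining pairs. Set $w_b=\tau+\hat\gamma_b$.

**Sample.** Put $m=\lfloor c_0\delta/\tau\rfloor$. Given a distribution $P$ on $\mathcal B$, draw $b_1,\dots,b_m$ independently with probabilities $\lambda_P(b)=\tau P(b)/w_b$. The leftover probability goes to a dummy whose classifier and feature are both zero. The distribution $P$ is itself drawn from a mixture that keeps every ratio of decoding error to price small (Appendix A.3).

**Round.** Output $\phi(x)=\mathsf R(f_{b_1}(x),\dots,f_{b_m}(x))$. The random rounding $\mathsf R$ moves each coordinate by at most $1/4$. It separates two vectors with probability at most $4\pi$ times their Euclidean distance (Lemma 2).

**Relationship to GRIT.** GRIT keeps a linear basis of the estimated stable subspace. BRIC keeps a sample of features from which the others can be *learned*. Each input $x$ acts as a concept that labels classifiers, and its code is a noisy training set for that concept. This learning problem has VC dimension $d^*$, which is why the dual dimension appears.

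## 4 Theoretical Analysis

### 4.1 What a representation controls under distribution shift

**Proposition 1 (Risk decomposition).** *Under Assumption 2, every head $g$ satisfies $R_q(g\circ\phi)\le R_p(g\circ\phi)+\rho s_\mu(\phi)$. If $g$ minimizes source risk, then for every $h\in\mathcal H$,*
$$
R_q(g\circ\phi)\le R_p(h)+e_p(h\mid\phi)+\rho s_\mu(\phi).
$$

The first inequality does not depend on how the head was trained.

### 4.2 Finite-pair guarantee for BRIC

**Theorem 1 (Invariance and retained information).** *Let $\mathcal H$ have VC and dual VC dimensions at most $d$ and $d^*$. For every $k\ge1$, $\delta\in(0,1]$, source $p$ and pair distribution $\tilde\mu$, BRIC satisfies $\mathbb E\,s_{\tilde\mu}(\phi)\le\delta$. Moreover, for every $h\in\mathcal H$,*
$$
\mathbb E\,e_p(h\mid\phi)\le\frac{Cd^*}{\delta}\Big[\underbrace{s_{\tilde\mu}(h)}_{(1)}+\underbrace{\frac dk\log\Big(2+\frac k{dd^*}\Big)}_{(2)}\Big].
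$$

Term (1) is the classifier's own instability on observed pairs. It is at most $\eta$ when $h$ is invariant, and BRIC does not need to know $\eta$. Term (2) is the finite-pair cost. With clean pairs, decoding error $\epsilon$ needs only
$$
k\ge C\frac{dd^*}{\epsilon\delta}\log\frac{2}{\epsilon\delta}.
$$

The bound is affine in $s_{\tilde\mu}(h)$, so it extends to scores. Suppose that $f:\mathbb X\to[0,1]$ has $1\{f>t\}\in\mathcal H$ for all $t\in(0,1)$. Integrating over $t$ gives the same bound on the $L^1(p)$ decoding error of $f$, with term (1) replaced by $\mathbb E_{\tilde\mu}|f(x)-f(x')|$. This covers additive pair noise for Lipschitz scores.

For ReLU networks on $\mathbb R^n$ with $W$ weights and $L$ layers, $d=O(WL\log W)$ (Bartlett et al., 2019). Counting linear regions layer by layer shows that $N\ge n$ networks take at most $(eNW/n)^{nL}$ joint values, so $d^*=O(nL\log W)$. The pair complexity is therefore polynomial.

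**Proposition 2 (Finite source samples).** *Theorem 1 remains true when the processor receives $2k^2$ unlabeled source inputs in place of their distribution. Its decoding bound is attained within an explicit list of at most $e^{Ck\tau}$ heads.*

By Hoeffding's inequality, selecting from this list with $n_{\rm lab}$ labels adds $O(\sqrt{k\tau/n_{\rm lab}})$ to the expected risk. This is the usual VC rate up to a logarithm.

At the cost of further logarithms, a greedy code serves all tasks simultaneously.

**Proposition 3 (One code for all tasks).** *For any prices $w:\mathcal H\to[1/k,\infty)$, there is $\phi=(h_1,\dots,h_m)$ with $h_i\in\mathcal H$, $\sum_iw(h_i)\le\delta$, and*
$$
e_p(h\mid\phi)\le d^*\log_2(k+2)\,w(h)/\delta\qquad\text{for all }h\in\mathcal H.
$$

Take $w$ to be a uniform upper confidence bound for $s_\mu$. Then, with high probability, $s_\nu(\phi)\le\rho\delta$ for every pair distribution $\nu$ with $s_\nu\le\rho s_\mu$ on $\mathcal H$. Such shifts may leave the support of the pairs.

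### 4.3 How many pairs are necessary?

Call $(d,d^*)$ *admissible* if $d\ge C\log(2d^*)$ and $d^*\ge C\log(2d)$. By Assouad's inequalities, this is the whole feasible range up to constants.

**Theorem 2 (Tightness of the pair count).** *For every admissible $(d,d^*)$ there is a class with dimensions at most $d,d^*$ and the following property. Let $\epsilon,\delta\le c$ and $\eta=0$. Suppose that a processor achieves $\mathbb E\,s_\mu(\phi)\le\delta$ and $\mathbb E\,e_p(h\mid\phi)\le\epsilon$ for all $p$, all $\mu$ and all invariant $h$. Then*
$$
k\ge c\,\frac{dd^*}{\epsilon\delta}\log\frac1{\epsilon\delta}.
$$

The processor may use any code space and unlimited computation.

To state the consequence for prediction, define
$$
\mathfrak R_{\mathcal H}(k,\eta,\rho)=\inf_{\text{processors}}\ \sup_{p,\mu,\tilde\mu}\Big\{\mathbb E\sup_{g,q}R_q(g\circ\phi)-R_p^*\Big\}.
$$
Here $\mu,\tilde\mu$ satisfy Assumption 1, $g$ ranges over source-risk minimizers, and $q$ satisfies Assumption 2.

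**Theorem 3 (Minimax target risk).** *Every class with dimensions at most $d,d^*$ satisfies*
$$
\mathfrak R_{\mathcal H}(k,\eta,\rho)\le C\min\Bigg\{1,\sqrt{\rho\,d^*\Big[\eta+\frac dk\log\Big(2+\frac k{dd^*}\Big)\Big]}\Bigg\}.
$$
*For the class of Theorem 2, the reverse inequality holds with $c$ in place of $C$, for all $k\ge1$, $\eta\in[0,1]$ and $\rho\ge1$. It also holds for halfspaces in $\mathbb R^n$, $n\ge4$, for which $d=n+1$ and $d^*=n$.*

The dual dimension and the square root are not confined to these classes.

**Theorem 4 (Every class).** *Every $\mathcal H$ satisfies*
$$
\mathfrak R_{\mathcal H}(k,\eta,\rho)\ge c\min\{1,\ \rho d^*\eta+\rho(d+d^*)/k\}.
$$
*Every infinite $\mathcal H$ also satisfies $\mathfrak R_{\mathcal H}\ge c\min\{1,\sqrt{\rho(\eta+1/k)}\}$.*

Thus $\mathfrak R_{\mathcal H}(k,0,\rho)\to0$ if and only if $d<\infty$. Fix $\rho=1$ and a small constant accuracy. Every VC class then tolerates contamination $\Theta(1/d^*)$ and needs between $c(d+d^*)$ and $Cdd^*$ pairs.

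### 4.4 Comparison with prediction consistency

Consistency regularization sees labels and pairs together, so it must certify only one classifier. Let $\hat s$ be the empirical split rate. The following standard bound serves as the comparison.

**Proposition 4 (Prediction consistency).** *If $\hat h$ minimizes $R_p(h)+2\rho\hat s(h)$ over $\mathcal H$ to within $1/k$, then*
$$
\mathbb E\sup_qR_q(\hat h)-R_p^*\le C\rho\Big[\eta+\frac dk\log\Big(2+\frac kd\Big)\Big].
$$

At $\rho=1$ and small constant accuracy, consistency tolerates constant contamination. The remaining requirements are as follows.

| Class | Pairs for consistency | Pairs for a representation | Contamination a representation tolerates |
|---|---|---|---|
| Zero and the $N$ coordinates of $\{0,1\}^N$ | $O(\log N)$ | $\Omega(N)$ | $\Theta(1/N)$ |
| Halfspaces in $\mathbb R^n$ | $O(n)$ | $\Theta(n^2)$ | $\Theta(1/n)$ |
| Worst class with dimensions $d,d^*$ | $O(d)$ | $\Theta(dd^*)$ | $\Theta(1/d^*)$ |

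## 5 Related Work

**Robust learning from pairs.** Bai et al. (2025) estimate a linear unstable subspace. Their spanning and isotropy assumptions let noise average out, so their theorem is not a special case of ours. Aimoldin et al. (2026) give minimax limits for linear representation repair. Proposition 4 follows the uniform-convergence analyses of Balcan & Blum (2010) and Yang et al. (2023). Montasser et al. (2024) study VC classes under a given family of transformations.

**Task-agnostic representations.** Ruan et al. (2022) judge a representation by the target risk of its worst source-optimal head, and characterize the optimum at the population level. We adopt their criterion. Von Kügelgen et al. (2021) identify exactly shared content in a latent model. Spectral analyses of contrastive learning show that a suitable linear head can fit nearly invariant targets, using eigenvalue or expansion conditions (HaoChen et al., 2021; Johnson et al., 2023). To our knowledge, no earlier result gives distribution-free pair complexity with robustness for every head.

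**Sources of the techniques.** Combining a minimax argument with sampling in the dual class follows Moran & Yehudayoff (2016). The product $dd^*$ appears as an upper bound there and in Montasser et al. (2019), whereas in our problem it is also a lower bound. Removing logarithms by voting is due to Hanneke (2016) and, for bagging, Larsen (2023). Lemma 1 is a soft version, close in spirit to the in-expectation analysis of Aden-Ali et al. (2024). Lemma 2 is the spherical-cube rounding of Kindler et al. (2008), which builds on Raz (2008).

## 6 Discussion and Conclusion

Invariant pairs can serve as a label-free interface for exactly the classes that labels can learn. In the worst case, the cost of this interface is governed by $dd^*$, while the cost of labels is governed by $d$.

The results have three limits. First, BRIC is a statistical construction, and we do not claim that it is computationally efficient. Second, the lower bounds concern unrestricted heads. A processor that may also restrict the head class can simply pass on the nearly consistent classifiers. Third, for an individual class, we locate the pair complexity only between $d+d^*$ and $dd^*$.

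## A Proofs and Technical Details

We use three standard facts about a family of VC dimension at most $v\ge1$.

- **Sauer's lemma.** On $r$ points it has at most $\min\{(r+1)^v,(e(1+r/v))^v\}$ traces.
- **Covering** (Haussler, 1995). Under any distribution and for $a\le1$, it has an $L^1$ cover of radius $a$ by at most $(C/a)^v$ of its members.
- **Relative deviations** (Boucheron et al., 2005, Theorem 5.1). Take $n$ i.i.d. points. With probability at least $1-\beta$, for every set in the family, each of its true and empirical masses is at most twice the other plus $C[v\log(2+n/v)+\log(1/\beta)]/n$.

By Sauer's lemma, the sets of pairs split by members of $\mathcal H$ have VC dimension at most $Cd$. So do the sets $\{h\ne h'\}$.

### A.1 Soft bagging

**Lemma 1.** *Let $\mathcal A$ be a family of sets with VC dimension at most $v\ge1$, and draw $n\ge1$ points i.i.d. from $\Lambda$. For a subsample $I$, let $A_I\in\mathcal A$ contain the fewest points of $I$, with a fixed tie rule that ignores their order. Put $u(\omega)=\Pr_I[\omega\in A_I]$, where $I$ is a uniformly random subsample. For $0<a\le1/2$ and an independent $\omega\sim\Lambda$,*
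$$
\mathbb E\,\psi_a(u(\omega))\le C\Big[\inf_{A\in\mathcal A}\Lambda(A)+\frac{v\log(1/a)}n\Big].
$$

*Proof.* We bound the sum of the $r$ largest leave-one-out values for every $r$, and then treat large and small values separately.

**Step 1: leave one out.** Draw $\omega_0,\dots,\omega_n$ i.i.d. Let $u_j$ be the value at $\omega_j$ of the function built from the other $n$ points. By exchangeability, the quantity to bound is $\mathbb E\sum_j\psi_a(u_j)/(n+1)$.

Let $o$ be the least number of these $n+1$ points in a member of $\mathcal A$. Then $\mathbb Eo\le(n+1)\inf_A\Lambda(A)$. Now fix the points, and let $I$ be a uniform subset of $\{0,\dots,n\}$. We have
$$
u_j=\Pr[\omega_j\in A_I\mid j\notin I]\le2\Pr[\omega_j\in A_I].
$$

**Step 2: partial sums.** Fix a set $J$ of $r$ indices and put $K_I=\{j\in J:\omega_j\in A_I\}$. Minimality of $A_I$ gives $|K_I\cap I|\le o$. Every fixed $K$ satisfies $\mathbb E[(3/2)^{|K|}3^{-|K\cap I|}]=1$. Summing over the traces on $J$ gives
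$$
\mathbb E(3/2)^{|K_I|}\le3^o\,(e(1+r/v))^v.
$$
Apply Jensen's inequality and sort the values in decreasing order. This yields
$$
\sum_{j\le r}u_{(j)}\le6\big[o+v\log(e(1+r/v))\big].\tag{1}
$$

**Step 3: summation.** Put $M=o+v$ and $r_0=\lceil M/a^2\rceil$. Since $v\log(M/v)\le o$, (1) bounds the sum of the largest $\min\{r_0,n+1\}$ values by $C[o+v\log(1/a)]$.

For $j>r_0$, (1) gives $ju_{(j)}\le CM^{3/4}j^{1/4}$. Hence
$$
\sum_{j>r_0}u_{(j)}^2/a\le CM^{3/2}r_0^{-1/2}/a\le CM.
$$
Add the two parts and take expectations. ∎

### A.2 Euclidean rounding

**Lemma 2 (Kindler et al., 2008).** *For every finite $F\subset[0,1]^m$ there is a random map $\mathsf R:F\to\mathbb R^m$ with two properties. For each $u\in F$, the coordinates of $\mathsf R(u)-u$ are i.i.d. with density $\kappa(t)=4\cos^2(2\pi t)$ on $[-1/4,1/4]$. For $u,v\in F$,*
$$
\Pr[\mathsf R(u)\ne\mathsf R(v)]\le4\pi\|u-v\|_2.
$$

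*Proof.* We bound the distance between translated densities and couple them by rejection sampling.

Let $K_u(z)=\prod_i\kappa(z_i-u_i)$. The function $\sqrt{K_0}$ is Lipschitz. Its partial derivatives are orthogonal in $L^2$, and each has norm $2\pi$. Thus $\|\sqrt{K_u}-\sqrt{K_v}\|_2\le2\pi\|u-v\|_2$. Cauchy–Schwarz gives $\|K_u-K_v\|_1\le4\pi\|u-v\|_2$.

Draw $(Z_j,U_j)$ i.i.d. uniformly from $[-1/4,5/4]^m\times[0,4^m]$. Set $\mathsf R(u)=Z_j$ for the first $j$ with $U_j<K_u(Z_j)$. Then $\mathsf R(u)$ has density $K_u$. The first point below the graph of $K_u$ or of $K_v$ fails to lie below both with probability $\|K_u-K_v\|_1/\int\max(K_u,K_v)$. This is at most $\|K_u-K_v\|_1$. ∎

Each $f_b$ takes finitely many values, so the lemma applies to BRIC.

### A.3 The BRIC guarantee

**Proof of Theorem 1.** We apply Lemma 1 twice: to the pairs, to control prices, and in the dual class, to decode. A separation argument then turns an average guarantee into one for each classifier.

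If $d^*\tau>c_0\delta$, the constant map suffices with $C=1/c_0$. Otherwise
$$
a\le2d^*\tau\le2c_0\delta\le1/2,\qquad m\ge\max\{1,c_0\delta/(2\tau)\},\qquad\log(1+|\mathcal B|)\le Ck\tau .
$$
By construction, $\|f_b-b\|_{L^1(p)}\le a$ and $|f_b(x)-f_b(x')|\le u_b(x,x')$.

**Step 1: prices.** Let $\gamma_b=\mathbb E_{\tilde\mu}\psi_a(u_b)$. Lemma 1, applied to the split sets of $\mathcal H_b$, gives
$$
\mathbb Ew_b\le C\big[s_{\tilde\mu}(h)+\tau\big]\qquad\text{for every }h\in\mathcal H_b.\tag{2}
$$
Let $k'=\lceil k/2\rceil$ and $Z=\max_b(\gamma_b-2\hat\gamma_b)_+$. Since $e^{-t}\le1-t/2$ on $[0,1]$, we have $\mathbb E\exp\{k'(\gamma_b-2\hat\gamma_b)/2\}\le1$. Sum over $b$ and apply Jensen's inequality. Using also $w_b\ge\tau$, we obtain
$$
\mathbb EZ\le\frac2{k'}\log(1+|\mathcal B|)\le C\tau,\qquad\gamma_b\le(2+Z/\tau)\,w_b.\tag{3}
$$

**Step 2: invariance.** Every $\Delta\in[0,1]^m$ satisfies
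$$
\|\Delta\|_2\le\sum_{\Delta_i>a}\Delta_i+\Big(\sum_{\Delta_i\le a}\Delta_i^2\Big)^{1/2}\le a+\sum_i\psi_a(\Delta_i).
$$
Condition on the pairs and on any $P$. Lemma 2 and (3) give
$$
\mathbb E\,s_{\tilde\mu}(\phi)\le4\pi\Big[a+m\sum_b\lambda_P(b)\gamma_b\Big]\le4\pi\big[a+m(2\tau+Z)\big].
$$
The expectation of the right side is at most $Cc_0\delta$, with $C$ independent of $c_0$. Choose $c_0$ so that this is at most $\delta$.

**Step 3: decoding on average.** Fix a finite list of inputs that realizes all joint values of $\mathcal B$. Given $b_1,\dots,b_m$ and a code $z$, put $\sigma_i=1\{z_i>1/2\}$. For $I\subseteq[m]$, let $x_I$ be the first listed input that minimizes $\#\{i\in I:b_i(x_I)\ne\sigma_i\}$. Define the head $g_b(z)$ as the majority value of $b(x_I)$ over all $I$.

Condition on the pairs, on $P$ and on an input $x$, and take $z=\phi(x)$. By Lemma 2, the examples $(b_i,\sigma_i)$ are i.i.d. copies of
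$$
(b,\sigma)=\big(b,\,1\{f_b(x)+\xi>1/2\}\big),\qquad b\sim\lambda_P,\quad\xi\sim\kappa.
$$
The sets $A_{x'}=\{(b,\sigma):b(x')\ne\sigma\}$ have VC dimension at most $d^*$. Moreover, $\sigma=b(x)$ whenever $|f_b(x)-b(x)|<1/4$. So $A_x$ has probability at most
$$
o(x)=4\sum_b\lambda_P(b)\,|f_b(x)-b(x)|,\qquad\text{and }\ \mathbb E_p\,o(x)\le4a.
$$

Take a fresh example $(b,\sigma)$. If $g_b(\phi(x))\ne\sigma$, then its value $u$ in Lemma 1 is at least $1/2$, so $\psi_{1/2}(u)\ge1/2$. That lemma therefore gives
$$
\Pr[g_b(\phi(x))\ne b(x)]\le o(x)+C\,[o(x)+d^*/m].
$$
Let $E_P(b)$ be the error of $g_b\circ\phi$ in predicting $b$, averaged over $x\sim p$, the sampled features and the rounding. Average the last display over $x$ and divide by $\tau$:
$$
\sum_bP(b)\frac{E_P(b)}{w_b}\le\Gamma:=\frac{C(a+d^*/m)}\tau\le\frac{Cd^*}\delta.\tag{4}
$$

**Step 4: decoding each classifier.** Put $v_P=(E_P(b)/w_b)_{b\in\mathcal B}$. We claim that some finite convex combination of these vectors has all coordinates at most $2\Gamma$.

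Otherwise, a hyperplane separates their convex hull from $\{v:v_b\le2\Gamma\text{ for all }b\}$. Its normal is nonnegative, so it can be scaled to a distribution $P$. Then $\langle P,v_P\rangle\ge2\Gamma$, contrary to (4).

BRIC draws $P$ according to this combination. Given $h$, fix $b$ with $h\in\mathcal H_b$. This choice does not depend on the pairs. Hence $\mathbb E\,e_p(h\mid\phi)\le a+2\Gamma\,\mathbb Ew_b$, and (2) completes the proof. ∎

**Proof of Proposition 2.** The source distribution enters only through the cover and the mixture. We use $k^2$ fresh inputs for each.

Build the cover and its neighborhoods under the first empirical distribution. By relative deviations, all $\mathcal H_b$ have $p$-radius at most some $a'$ with $\mathbb Ea'\le Ca$. Conditional on this sample, Steps 1–3 hold with $\Gamma=C(a'+d^*/m)/\tau$.

Each $E_P(b)$ is a known mixture of source means of $[0,1]$-valued functions indexed by $(b_1,\dots,b_m,b)$. There are at most $(1+|\mathcal B|)^{m+1}\le e^{Ck}$ such functions. Estimate their means on the second sample. Apply the argument for (3), together with its counterpart based on $e^{t/2}\le1+t$ on $[0,1]$. Uniformly in $P$ and $b$, this gives
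$$
E_P(b)\le2\hat E_P(b)+Z',\qquad \hat E_P(b)\le2E_P(b)+Z'.
$$
Given all other data, $Z'\ge0$ has mean at most $C/k\le C\tau$.

Choose a finite mixture that minimizes the largest averaged ratio $\hat E_P(b)/w_b$ to within $1$. By Step 4, that ratio is at most $4\Gamma+2Z'/\tau+1$. The true error for $b$ therefore has conditional mean at most $C(\Gamma+1)w_b$. Add $a'$, average over the pairs using (2), and then average over the first sample. The required heads are the $g_b$. ∎

### A.4 Remaining upper bounds

**Proof of Proposition 1.** A prediction can change along a path only if $\phi$ splits one of its steps. By Assumption 2, this has probability at most $\rho s_\mu(\phi)$. The triangle inequality gives $\inf_gR_p(g\circ\phi)\le R_p(h)+e_p(h\mid\phi)$. ∎

**Proof of Proposition 3.** We use the entropy of the code under $p$ as a potential. Put $\Gamma=d^*\log_2(k+2)/\delta$. Start from the empty code, and append any $h$ whose conditional entropy given the current code exceeds $\Gamma w(h)$ bits.

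After $1\le m\le k$ steps, the chain rule and Sauer's lemma for the dual class give
$$
\Gamma\sum_iw(h_i)<d^*\log_2(m+1)\le\Gamma\delta.
$$
Since $w\ge1/k$, the process stops with $m<k$. At that point $e_p(h\mid\phi)\le\Gamma w(h)$ for all $h$, because the Bayes error of a bit is at most its conditional entropy. ∎

**Proof of Theorem 3, upper bound.** We balance the two costs in Proposition 1. Assume $\rho d^*(\eta+\tau)\le1$, since otherwise the claim is trivial. Theorem 1 bounds the excess risk by
$$
Cd^*(\eta+\tau)/\delta+\rho(\delta+\eta).
$$
Take $\delta=\sqrt{d^*(\eta+\tau)/\rho}$ and use $\rho\eta\le\sqrt{\rho\eta}$. ∎

**Proof of Proposition 4.** We compare objective values. By relative deviations, $Z=\sup_h(s_{\tilde\mu}(h)-2\hat s(h))_+$ has mean at most $Cd\log(2+k/d)/k$. For invariant $h$, Proposition 1 gives
$$
\sup_qR_q(\hat h)\le R_p(\hat h)+2\rho\hat s(\hat h)+\rho(Z+\eta)\le R_p(h)+2\rho\hat s(h)+\rho(Z+\eta)+1/k.
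$$
Take expectations and use $\mathbb E\hat s(h)\le\eta$. ∎

## B Finite-Pair Tightness

### B.1 Two ways for a representation to fail

All hard instances use distinct inputs, called *anchors*, indexed by $(v,j,z)\in V\times[D]\times\{0,1\}^N$ with $V$ finite. The source inputs are uniform on the anchors.

A *link* of type $(v,j,i)$ joins two anchors with these values of $v,j$ that differ only in $z_i$. For each direction $i$, the links form a perfect matching.

An instance declares each type *open* or *closed*. It has *congestion* $\ell\ge1$ if each open link has a path between its endpoints with the following property. When a uniformly random link is drawn and, if open, its path is followed, the expected number of steps in any set $A$ is at most $\ell\mu(A)$.

**Lemma 3.** *Fix an instance with congestion $\ell$ and a processor.*

1. *If a fraction $\alpha$ of the links in direction $i$ are split by $h$ and merged by $\phi$, then $e_p(h\mid\phi)\ge\alpha/2$. If $h$ is invariant, some labeling has expected excess target risk at least $\mathbb E\,e_p(h\mid\phi)$.*
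2. *Let $\beta$ be the expected fraction of links that are open and split by $\phi$. Then $\mathbb E\,s_\mu(\phi)\ge\beta/\ell$. The supremum over label distributions of the expected excess target risk is at least $\frac\beta4\min\{1,\rho/\ell\}$.*

*Proof.* Merging a closed link loses information, while splitting an open link lets the head use a spurious correlation.

For part 1, every head errs at one endpoint of each such link, and these links are disjoint. For the risk claim, take $y=h(x)$ and $q=p$.

For part 2, the path of a split link contains a split step, so $\beta\le\ell\,\mathbb E\,s_\mu(\phi)$.

For the risk claim, draw $\chi(x)$ independently and uniformly from $[-1,1]$ at each anchor. Let $\Pr[y=1\mid x]=1/2+\zeta\chi(x)$ for a small $\zeta>0$. The map $\phi$ is independent of $\chi$. On each cell of anchors, the optimal head follows the sign of $\sum\chi$. Distinct cells therefore receive independent fair predictions.

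Define the target as follows. With probability $t=\min\{1,\rho/\ell\}$, choose a uniformly random link at the source input. Follow its path if the link is open and the move turns a correct prediction into a wrong one. Otherwise stay in place. This shift satisfies Assumption 2. It raises the risk by at least $t(1/2-\zeta)\beta/2$ in expectation over $\phi$ and $\chi$.

Every source risk, including $R_p^*$, is within $\zeta$ of $1/2$. Fix a $\chi$ whose expected excess risk is at least the average, and let $\zeta\downarrow0$. ∎

### B.2 Lower bounds for every class

Say that $\mathcal H$ *carries* $(T,D,N)$ if there are anchors with $|V|=T$ and the following property. For all $v$, $i$ and $J\subseteq[D]$, some $h\in\mathcal H$ splits exactly the links of types $(v,j,i)$ with $j\in J$.

**Lemma 4.** *If $\mathcal H$ carries $(T,D,N)$, then $\mathfrak R_{\mathcal H}\ge c\min\{1/T,\ \rho TN(\eta+D/k)\}$.*

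*Proof.* We hide the status of a type first by rarity and then by contamination.

Define $\mu$ as follows. With probability $1/\ell$, draw a uniform link and output it if it is open. In all other cases, output a fixed pair $\{x_0,x_0\}$. This instance has congestion $\ell$. For each $(v,i)$, an invariant classifier splits all closed links of types $(v,\cdot,i)$.

*Sampling.* Take $\tilde\mu=\mu$ and $\ell=\max\{1,2k/(TDN)\}$. Close each type independently with probability $1/2$. Changing one type changes the sample distribution by at most $k/(\ell TDN)\le1/2$ in total variation. A uniform link therefore satisfies
$$
\Pr[\text{closed and merged}]+\Pr[\text{open and split}]\ge1/4.
$$
If the first term is at least $1/8$, Lemma 3(1) gives excess risk at least $1/(16T)$ for some instance and some $(v,i)$. Otherwise, Lemma 3(2) gives at least $c\min\{1,\rho TDN/k\}$.

*Contamination.* For $\eta>0$, take $\ell=\max\{1,1/(TN\eta)\}$. Let $\tilde\mu$ be the distribution with all types open. Closing the types $(v,\cdot,i)$ changes it by $1/(\ell TN)\le\eta$. So this one observed distribution is allowed for all these clean distributions.

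If $\phi$ splits at least half of the links in expectation, Lemma 3(2) with $\mu=\tilde\mu$ gives at least $c\min\{1,\rho TN\eta\}$. Otherwise, Lemma 3(1) gives at least $1/(4T)$ after closing a suitable $(v,\cdot,i)$. The larger of the sampling and contamination bounds proves the lemma. ∎

**Proof of Theorem 4.** We exhibit three kinds of anchors and apply Lemma 4.

Classifiers that take all $2^N$ joint values show that $\mathcal H$ carries $(1,1,N)$ for every finite $N\le d^*$. Pairing the points of a shattered set shows that it carries $(1,D,1)$ for every finite $D\le d/2$. These give the first bound.

Balogh & Bollobás (2005) prove the following for every $T$. In any sufficiently large set family, there are points $1,\dots,2T$ on which the traces include all singletons, or all complements of singletons, or all nonempty initial segments. In each case, some member splits $\{2t-1,2t\}$ and no other pair of this form. So an infinite class carries $(T,1,1)$ for all $T$. Take $T=\lceil(\rho(\eta+1/k))^{-1/2}\rceil$. ∎

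### B.3 A class attaining the product and the logarithm

Let $V_\infty$ be the disjoint union of the affine planes $\mathbb F_T^2$ over all primes $T$. Let $\mathcal L$ consist of their nonvertical lines, all singletons and the empty set. On $V_\infty\times[D]\times\mathbb N_0^N$, let $\mathcal H_{D,N}$ consist of the classifiers
$$
h_{i,L,\theta}(v,j,z)=1\{v\in L_j,\ z_i\ge\theta_j\},\qquad i\in[N],\ L\in\mathcal L^D,\ \theta\in\mathbb N^D.
$$

**Dimensions.** Distinct members of $\mathcal L$ share at most one point. Hence $\mathcal L$ has at most $(s+1)^2$ traces on $s$ points, and $s$ of its members take at most $(s+1)^2$ joint values.

On $s$ inputs, of which $s_j$ have middle coordinate $j$, the class has at most
$$
N\prod_j(s_j+1)^3\le N(1+s/D)^{3D}
$$
traces. Similarly, any $s$ of its classifiers take at most $D(s+1)^2(1+s/N)^N$ joint values. Comparing these counts with $2^s$ bounds the VC dimension by $C_1(D+\log N)$ and the dual dimension by $C_1(N+\log D)$.

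For admissible $(d,d^*)$, take $D=\lfloor d/(2C_1)\rfloor$ and $N=\lfloor d^*/(2C_1)\rfloor$. This is the class of Theorem 2.

**Halfspaces.** Restrict $v$ to $T$ points numbered $1,\dots,T$, restrict each $z_i$ to be at most $\ell$, and take singletons $L_j=\{t_j\}$. Then
$$
h_{i,L,\theta}=1\{z_i-\theta_j-(\ell+1)(v-t_j)^2\ge0\}.
$$
This is a halfspace in the features $(z,e_j,ve_j,v^2)\in\mathbb R^{N+2D+1}$, where $e_j$ is the $j$th basis vector of $\mathbb R^D$. Every lower bound that uses only singletons therefore applies to halfspaces in $\mathbb R^n$, with $N=D=\lfloor(n-1)/3\rfloor$.

**Lemma 5.** *Let $T\ge4$ and $\ell\ge2500$ be integers. Let $r=1$, or let $r=T$ be prime. Suppose that $k\le\frac14NDT\ell\log(r\ell)$. For every processor there is a noiseless instance with congestion $\ell$ on which either some invariant $h$ has $\mathbb E\,e_p(h\mid\phi)\ge1/(8T)$, or $\beta\ge1/4$. For $r=1$, only singletons are used.*

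*Proof.* Each closed link misses only one step of a long path, and a second-moment calculation shows that the sample cannot reveal the missing step.

**Step 1: instances.** If $r=1$, let $V$ have $T$ points and call its singletons *blocks*. If $r=T$, let $V=\mathbb F_T^2$ and call its nonvertical lines blocks. In both cases $|V|=Tr$, each block has $r$ points, and each point lies in $r$ blocks.

Take the anchors to be $V\times[D]\times\{0,\ell\}^N$. Independently for each $(i,j)$, draw a uniform block $L_{ij}$ and a uniform $\theta_{ij}\in[\ell]$. Close type $(v,j,i)$ when $v\in L_{ij}$.

Generate a pair in three steps.

- Choose $(i,j)$ uniformly.
- Choose a position $(v,t)$ uniformly from $V\times[\ell]$, excluding the forbidden set $L_{ij}\times\{\theta_{ij}\}$.
- Choose the coordinates of $z$ other than $i$ uniformly from $\{0,\ell\}$. Output the two inputs with $z_i=t-1$ and $z_i=t$.

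Each open link is joined by $\ell$ unit steps. Each step has probability at least $1/\ell$ times that of a uniform link, so the congestion is $\ell$. The classifier $h_{i,L_{i\cdot},\theta_{i\cdot}}$ is invariant and splits all closed links in direction $i$.

**Step 2: indistinguishability.** Fix a type $(v,j,i)$ and all parameters other than $\omega=(L_{ij},\theta_{ij})$. Let $\mu_0$ be the pair distribution with no forbidden set for $(i,j)$.

A forbidden set occupies a fraction $f=1/(T\ell)$ of the positions. If the forbidden sets of $\omega$ and $\omega'$ overlap in a fraction $o$ of the positions, then
$$
\int\frac{d\mu_\omega\,d\mu_{\omega'}}{d\mu_0}=1+\frac{o-f^2}{ND(1-f)^2}\le e^{2o/(ND)}.
$$
Draw $\omega,\omega'$ independently, conditional on their blocks containing $v$. They coincide with probability $1/(r\ell)$, and then $o=f$. They have the same threshold and different blocks with probability at most $1/\ell$, and then $o=f/r$. Otherwise $o=0$.

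Put $A=2kf/(ND)$, so that $A\le\frac12\log(r\ell)$. The conditional mixture of sample distributions has chi-square divergence from $\mu_0^k$ at most
$$
\frac{e^A}{r\ell}+\frac{e^{A/r}}\ell\le\frac3{\sqrt\ell}\le\frac1{16}.
$$
Its total variation distance from $\mu_0^k$ is therefore at most $1/8$.

The unconditional mixture is the average of these conditional mixtures over $v$, so it is also within $1/8$ of $\mu_0^k$. Averaging over the other parameters gives, for every link,
$$
\Pr[\text{split}\mid\text{closed}]\le\Pr[\text{split}]+1/4.
$$

**Step 3: conclusion.** Each link is closed with probability $1/T$. For a uniform link, let $\alpha=\Pr[\text{merged}\mid\text{closed}]$.

If $\alpha\ge1/4$, Lemma 3(1) gives decoding error at least $1/(8T)$ on average over instances and directions. Otherwise,
$$
\Pr[\text{open and split}]\ge1-\alpha-\frac14-\frac1T\ge\frac14 .
$$
In either case, some instance attains at least the average. ∎

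**Proof of Theorem 2.** We choose the parameters so that both alternatives of Lemma 5 violate the guarantee.

By Bertrand's postulate, take a prime $r=T\in[1/(20\epsilon),1/(9\epsilon)]$. Let $\ell=\lfloor1/(5\delta)\rfloor$. The first alternative gives decoding error above $\epsilon$. By Lemma 3(2), the second gives split rate at least $1/(4\ell)>\delta$. Hence
$$
k>\tfrac14NDT\ell\log(T\ell)\ge c\,\frac{dd^*}{\epsilon\delta}\log\frac1{\epsilon\delta}.\qquad∎
$$

**Proof of Theorem 3, lower bound.** We treat contamination and sampling separately. Both parts use only singletons, so both apply to halfspaces.

The class carries $(T,D,N)$ for every $T$. To see this, use anchors with $z\in\{0,1\}^N$ and take $L_j=\{v\}$ for all $j$. Set $\theta_j=1$ for $j\in J$ and $\theta_j=2$ otherwise. For $\eta>0$, Lemma 4 with $T=\lceil(\rho N\eta)^{-1/2}\rceil$ gives
$$
\mathfrak R_{\mathcal H}\ge c\min\{1,\sqrt{\rho N\eta}\}.
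$$

Next put $K=k/(ND)$ and $\epsilon=\min\{1,\sqrt{\rho\log(2+K)/K}\}$. Take $T=\lceil C/\epsilon\rceil$ and $\ell=\lceil C\rho/\epsilon\rceil$ for a large $C$. Then
$$
T\ell\ge\frac{C^2K}{\log(2+K)},\qquad\ell^2\ge C^2\max\Big\{1,\frac K{\log(2+K)}\Big\}\ge\sqrt{2+K}.
$$
Thus $\frac14T\ell\log\ell\ge K$, and Lemma 5 applies with $r=1$. By Lemma 3,
$$
\mathfrak R_{\mathcal H}\ge\min\Big\{\frac1{8T},\frac{\rho}{16\ell}\Big\}\ge c\epsilon.
$$
Since $D$ and $N$ are within constant factors of $d$ and $d^*$, the larger of the two bounds matches the upper bound. ∎
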